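\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{open}{Open problem}

\title{Can reliably embeddable relations be learned?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to fit a Euclidean embedding to a relation from a sample of its pairs, drawn from an arbitrary distribution. We show that every relation on $n$ entities that has an embedding with $n^{o(1)}$ dimensions and $n^{o(1)}$ bits of precision can be learned from $n^{1+o(1)}$ pairs in time $\exp(n^{o(1)})$. No margin or robustness is assumed, and the output is again such an embedding. For constant dimension and polylogarithmic precision, $n^{1+c}$ pairs and quasi-polynomial time suffice, for every fixed $c>0$.
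\end{abstract}

\section{Introduction}

A knowledge graph records facts such as ({\tt Nile}, {\tt flows-through}, {\tt Sudan}), but only a small share of those that are true. A common way to guess the rest is to place the entities in $\R^d$ so that the known facts obey a geometric rule, and then to apply the rule to unseen pairs. This is called {\it link prediction}. For a single relation, viewed as a directed graph $G=(V,E)$ on $n$ entities, a typical rule is
$$ (u,v)\in E \ \Longleftrightarrow\ \phi_L(u)\cdot\phi_R(v)\geq t .$$

Bhattacharjee and Dasgupta~\cite{BD20} call a relation {\it reliably embeddable} if it obeys such a rule with modest dimension and modest precision. They proved that minimizing the dimension is NP-hard. As a tractable substitute they proposed maximizing {\it robustness}, the normalized gap between the scores of edges and non-edges, which can be done by semidefinite programming. They asked whether every low-dimensional relation has a robust embedding.

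The answer to that question is now known to be negative. Some relations are described by three short integers per entity, and yet have polynomially small robustness in every dimension. The algorithmic questions behind it therefore remain.
\begin{enumerate}
\item If the observed pairs are consistent with an embedding of low dimension and low precision, can a comparable embedding be found?
\item Can such a relation be predicted from about $n$ observed pairs, whatever their distribution?
\end{enumerate}
The difficulty comes from distributions that concentrate on pairs very close to the threshold. On these pairs, a good approximation to the scores need not say anything about the relation.

We answer both questions positively, with running time $\exp(n^{o(1)})$ and with errors allowed on a small fraction of the pairs.

\subsection{Related work}

If running time is ignored, near-linear samples suffice because there are few low-dimensional relations. Recall that the {\it sign rank} of a $\pm1$ matrix is the least rank of a real matrix with the same signs.
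\begin{thm}[\cite{AFR85,SAJ04,AMY16}]
At most $2^{O(rn\log n)}$ sign matrices of size $n\times n$ have sign rank at most $r$.
\label{thm:count}
\end{thm}
Srebro, Alon and Jaakkola~\cite{SAJ04} deduced that a $d$-dimensional relation is learnable to constant error from $O(dn\log n)$ pairs, under any distribution. Their bound applies to a learner that fits a low-rank sign pattern to the sample, and exhaustive search for one takes time exponential in $n$.

Efficient distribution-free learners use convex surrogates for rank~\cite{SS05,HKS12}. For a relation with a $\delta$-robust similarity embedding, they reach constant error from about $n/\delta^2$ pairs. The following example shows that this guarantee can be polynomially far from linear.
\begin{thm}[\cite{HHL20}, with \cite{LS09}]
There are relations on $n$ entities given by the signs of dot products of vectors in $\Z^3$ with $O(\log n)$-bit coordinates, whose similarity embeddings in every dimension have robustness $n^{-\Omega(1)}$.
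\label{thm:hhl}
\end{thm}
Other algorithms work in different settings. One-bit matrix completion~\cite{DPBW14} estimates bounded scores from randomly perturbed signs. A fully observed $d$-dimensional relation can be embedded efficiently in dimension $n^{1-\Omega(1/d)}$~\cite{AMY16}. To our knowledge, no distribution-free learner using $n^{1+o(1)}$ pairs was known to run in time $\exp(n^{1-\Omega(1)})$, even in constant dimension with $O(\log n)$-bit coordinates.

Our proof combines two lines of work. The first is the subexponential algorithm for unique games of Arora, Barak and Steurer~\cite{ABS15}, together with correlation rounding~\cite{BRS11,GS11,HST20}. From it we take the plan of cutting a constraint graph into well-mixing pieces, on which local correlations become global. For general constraints, these methods take time exponential in the alphabet size. Here the alphabet is the set of all candidate vectors, which exceeds $n$ already at logarithmic precision. A geometric form of correlation rounding was given for multidimensional scaling in~\cite{BCHJL25}.

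The second is Forster's rescaling~\cite{F02}. It and related rescalings have been used to remove margin assumptions from algorithms for a single halfspace~\cite{DV08,DKT21}. There the rescaling is applied to known data points. In our problem the vectors on both sides are unknown, and we instead rescale a distribution of candidates, separately at every entity.

\subsection{Overview of results}

Suppose a relation has an embedding in dimension $d$ with $b$ bits per coordinate. Our main result (Theorem~\ref{thm:main}) takes any list of observed pairs and finds an embedding, of somewhat larger dimension, that is correct on all but an $\epsilon$ fraction of them. It also tolerates adversarial mistakes in the list. Applied to a random sample, it gives the following learning guarantees (Corollary~\ref{cor:regimes}), where $c>0$ is any constant.

\begin{center}
\begin{tabular}{ccccc}
$d$ and $1/\epsilon$ & $b$ & pairs & output dimension & time \\ \hline
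$n^{o(1)}$ & $n^{o(1)}$ & $n^{1+o(1)}$ & $n^{o(1)}$ & $\exp(n^{o(1)})$ \\
constant & $(\log n)^{O(1)}$ & $O(n^{1+c})$ & $O(n^{c})$ & $\exp((\log n)^{O(1)})$ \\
constant & $n^{o(1)}$ & $O(n\log n)$ & constant & $\exp(O(n^{c}))$
\end{tabular}
\end{center}
All three rows apply to the relations of Theorem~\ref{thm:hhl}. We do not obtain polynomial time.

The algorithm keeps a probability distribution over candidate vectors at each entity. Section~\ref{sec:local} rounds each distribution to one vector. If the rounded vectors get a pair wrong, then a bounded quadratic test separates the distributions from the true vectors by $\Omega(1/d^2)$. This gap does not depend on the precision, and it plays the role that robustness would otherwise play.

Section~\ref{sec:mixing} treats observations that form a well-mixing graph. There the failed tests yield a short list of updates, one of which moves the distributions toward the truth on average over all entities. Section~\ref{sec:general} splits an arbitrary list into well-mixing pieces and merges their embeddings. Section~\ref{sec:learning} draws the consequences for link prediction.

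\section{Embeddings of bounded precision}

\begin{defn}
For integers $d,b\geq1$, let $X=\{x\in\Z^d:\|x\|_\infty\leq 2^b\}$. A \emph{$(d,b)$-embedding} is a pair of mappings $\phi_L,\phi_R:V\rightarrow X$. An \emph{observation} is a triple $(u,v,s)\in V\times V\times\{-1,1\}$, where $s=1$ reports an edge and $s=-1$ a non-edge. The embedding \emph{satisfies} the observation if
$$ s\,\phi_L(u)\cdot\phi_R(v)>0, $$
and \emph{violates} it otherwise. Its \emph{error} on a list of observations, or on a distribution over them, is the fraction that it violates.
\end{defn}
Lists may contain repeated or contradictory observations.

This form covers all three types of embedding in~\cite{BD20}, once their coordinates are scaled to $b$-bit integers. For integer vectors $x,y$, the similarity rule $x\cdot y\geq t$ is given by the sign of the odd number
$$ (2x,\ 1-2\lceil t\rceil)\cdot(y,\ 1). $$
The distance rule $\|x-y\|\leq t$, where $t$ may depend on the first entity, is given by the sign of the odd number
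$$ (4x,\ 2\lfloor t^2\rfloor-2\|x\|^2+1,\ -2)\cdot(y,\ 1,\ \|y\|^2). $$
The translational rule is the distance rule with $x=\phi(u)+z$ and $y=\phi(v)$. Thresholds can be clipped to the range of possible scores, so each case gives dimension at most $d+2$ and precision $O(b+\log d)$.

Bounded precision is a much weaker assumption than robustness. A $\delta$-robust similarity embedding in $\R^d$ can be rounded to $O(\log(d/\delta))$ bits. Thus, in dimension $n^{o(1)}$, precision $n^{o(1)}$ allows robustness as small as $\exp(-n^{o(1)})$.

\begin{thm}
There is a deterministic algorithm with the following guarantee. It is given a list of $m\geq2$ observations, integers $d,b\geq1$, and parameters $\alpha,\gamma,\epsilon\in(0,1/2]$. Let $\eta$ be the least error of a $(d,b)$-embedding on the list. The algorithm returns a $(d',b')$-embedding with error at most $2^{17}d^2\eta+\epsilon$, where
$$ d'=O\!\left(d\,m^{\gamma}/\epsilon^2\right),\qquad b'=O\!\left(b\,d^{O(1)}m^\gamma\log(1/\epsilon)\right). $$
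Its running time is
$$ \exp\!\Big(b\; m^{\alpha}\,(d/\epsilon)^{O(\gamma^{-1}\log(1/\alpha))}\log m\Big). $$
\label{thm:main}
\end{thm}
The algorithm need not know $\eta$. Entities absent from the list implicitly receive the zero vector. Decreasing each parameter by a factor of at most two, we assume that $1/\alpha$, $1/\gamma$ and $1/\epsilon$ are integers. We write $\log$ for the base-two logarithm, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

The {\it observation graph} of a list is the bipartite multigraph that has an edge with sign $s$ between $u_L$ and $v_R$ for each observation $(u,v,s)$, and no isolated vertices. An embedding assigns one vector to each of its vertices.

\section{A test for violated pairs}
\label{sec:local}

\subsection{Rescaling}

A distribution over $X$ may concentrate on a subspace, which prevents rescaling. To avoid this, we replace each candidate by a basis of vectors that behave in the same way. Put $L=2^{b+2}$, and for $x\in X$ define
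$$ x^{(i)}=Lx+e_i,\qquad i=1,\ldots,d. $$
These vectors have two properties.
\begin{enumerate}
\item[(P1)] The determinant of $x^{(1)},\ldots,x^{(d)}$ equals $1+L\sum_i x_i$. It is odd, so its absolute value is at least $1$.
\item[(P2)] If $x,y\in X$ and $x\cdot y\neq0$, then every $x^{(i)}\cdot y^{(j)}$ has the sign of $x\cdot y$. Indeed, it differs from $L^2\,x\cdot y$ by at most $2^{b+1}L+1<L^2$.
\end{enumerate}

The next lemma is a version of Forster's theorem~\cite{F02}. We give the usual potential argument, in a form that controls the number of bits.
\begin{lemma}
Let $\mu$ be a distribution on $X$ with rational probabilities. Let $Y=x^{(i)}$, where $x\sim\mu$ and $i$ is independent and uniform. One can compute an integer matrix $T$, with positive determinant and entries of $O(b\,d^{O(1)})$ bits, such that every unit vector $w$ satisfies
$$ \E\,\frac{(w\cdot TY)^2}{\|TY\|^2}\ \geq\ \frac1{16d}. $$
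\label{lem:rescale}
\end{lemma}

\begin{proof}
Write $q_T(w)$ for the left-hand side, and start from $T=I$. As long as some nonzero $a\in\Z^d$ with $\|a\|_\infty\leq4d$ has $q_T(a/\|a\|)\leq1/(4d)$, replace $T$ by $(\|a\|^2I+aa^\top)T$.

To bound the number of steps, consider
$$ \Gamma(T)=\E\ln\|TY\|-\frac1d\ln\det T, $$
which is unchanged when $T$ is multiplied by a positive scalar. Hadamard's inequality and (P1) give $\prod_i\|Tx^{(i)}\|\geq\det T$ for each $x$. Hence $\Gamma(T)\geq0$. Initially $\Gamma(I)=O(b+\log d)$.

Up to a scalar, a step multiplies $T$ by $I+ww^\top$, where $w=a/\|a\|$. This doubles the determinant, and multiplies $\|TY\|^2$ by $1+3(w\cdot TY)^2/\|TY\|^2$. So $\Gamma$ changes by at most
$$ \frac32\cdot\frac1{4d}-\frac{\ln2}{d}\ <\ -\frac{0.3}{d}. $$
There are therefore $O(d(b+\log d))$ steps, and this bounds the entries of $T$.

At the end, take any unit vector $w$ and round $4dw$ to the nearest integer vector $a$. Then $a/\|a\|$ is within $1/(4\sqrt d)$ of $w$. The function $\sqrt{q_T}$ is a seminorm bounded by the Euclidean norm, so $\sqrt{q_T(w)}\geq 1/(2\sqrt d)-1/(4\sqrt d)$.
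\end{proof}

\subsection{The test}

From now on, let $p=d+d^2$ and $\tau=2^{-17}d^{-2}$.

\begin{lemma}
From each rational distribution $\mu$ on $X$, one can compute a \emph{rounded vector} $\bar x_\mu\in\Z^d$ with entries of $O(b\,d^{O(1)})$ bits, and a \emph{feature map} $\psi_\mu$ from $X$ to the unit ball of $\R^p$. Write $M_\mu=\E_{x\sim\mu}\psi_\mu(x)$. From any two such distributions $\mu,\nu$ and any sign $s$, one can also compute a $p\times p$ matrix $B$, with $\|B\|\leq1$, such that:
\begin{enumerate}
\item[(a)] If $x,y\in X$ and $s\,x\cdot y>0$, then $\psi_\mu(x)^\top B\,\psi_\nu(y)\geq0$.
\item[(b)] If $s\,\bar x_\mu\cdot\bar x_\nu\leq0$, then $M_\mu^\top BM_\nu\leq-\tau$.
\end{enumerate}
\label{lem:test}
\end{lemma}

\begin{proof}
For $r>0$, let $[r]$ be the least number $2^j$, $j\in\Z$, that is at least $r$. Normalizing by these numbers keeps everything rational. Let $T_\mu$ be the matrix from Lemma~\ref{lem:rescale}, and define
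$$ \xi_\mu(x,i)=\frac{T_\mu x^{(i)}}{[\,\|T_\mu x^{(i)}\|\,]},\qquad
\psi_\mu(x)=\frac1{2d}\sum_{i=1}^d\Big(\xi_\mu(x,i),\ \ \xi_\mu(x,i)\otimes\xi_\mu(x,i)\Big). $$
Each $\xi_\mu(x,i)$ has length in $(1/2,1]$, so $\|\psi_\mu(x)\|\leq1$. For $x\sim\mu$ and uniform $i$, set
$$ c_\mu=\E\,\xi_\mu(x,i),\qquad \Sigma_\mu=\E\,\xi_\mu(x,i)\,\xi_\mu(x,i)^\top . $$
Lemma~\ref{lem:rescale} gives $\Sigma_\mu\succeq\sigma I$, where $\sigma=1/(64d)$.

Fix an integer $Q=O(d^{3})$ large enough that every point of $\R^d$ is within $\sigma^2/24$ of the grid $Q^{-1}\Z^d$. Let $\tilde c_\mu$ be a nearest grid point to $c_\mu$, and define the integer vector
$$ \bar x_\mu=Q\,(\det T_\mu)\,T_\mu^{-1}\,\tilde c_\mu . $$
Its entries have $O(b\,d^{O(1)})$ bits, by Cramer's rule.

Given $\mu,\nu,s$, let
$$ A_0=(T_\mu^{-1})^\top T_\nu^{-1},\qquad A=\frac{s\,A_0}{[\,\|A_0\|_F]},\qquad
B=\begin{pmatrix}A&0\\0&-A\otimes A\end{pmatrix}. $$
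Then $1/2<\|A\|_F\leq1$ and $\|B\|\leq1$. The number $Z=\xi_\mu(x,i)^\top A\,\xi_\nu(y,j)$ lies in $[-1,1]$, and is a positive multiple of $s\,x^{(i)}\cdot y^{(j)}$. Moreover,
\begin{equation}
\psi_\mu(x)^\top B\,\psi_\nu(y)=\frac14\,\E_{i,j}\,(Z-Z^2).
\label{eq:test}
\end{equation}
If $s\,x\cdot y>0$, then (P2) gives $0<Z\leq1$ for all $i,j$. This proves (a).

For (b), draw $x\sim\mu$, $y\sim\nu$, $i$ and $j$ independently. Then
$$ \E Z^2=\tr(\Sigma_\mu A\,\Sigma_\nu A^\top)\ \geq\ \sigma^2\|A\|_F^2\ \geq\ \sigma^2/4 . $$
On the other hand, $\tilde c_\mu^\top A\,\tilde c_\nu$ is a positive multiple of $s\,\bar x_\mu\cdot\bar x_\nu$, so it is at most zero. Allowing for the rounding,
$$ \E Z=c_\mu^\top A\,c_\nu\ \leq\ 3\cdot\sigma^2/24=\sigma^2/8 . $$
Averaging (\ref{eq:test}) now gives $M_\mu^\top BM_\nu\leq-\sigma^2/32=-\tau$.
\end{proof}

The matrices $T_\mu$ and $T_\nu$ may be very badly conditioned, and unrelated to each other. All of this is absorbed into $B$, which is chosen separately for each edge. The feature map of a vertex is the same on all its edges, and this lets us combine the tests along walks.

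\section{Well-mixing observations}
\label{sec:mixing}

For a multigraph without loops or isolated vertices, let $P$ be the transition matrix of the random walk that follows a uniformly chosen incident edge. Let $\pi$ be the distribution on vertices proportional to degree.

\begin{defn}
The multigraph is \emph{$(t,K)$-mixing}, for integers $t,K\geq1$, if $P^t(u,v)\leq K\pi(v)$ for all vertices $u,v$.
\end{defn}
This is only an upper bound, so a mixing graph may be bipartite or disconnected. On such graphs we can fit an embedding with no increase in dimension.

\begin{thm}
Let $m\geq2$ and $0<\epsilon\leq1/2$. Suppose a list of at most $m$ observations has a $(t,K)$-mixing observation graph, and some $(d,b)$-embedding has error $\eta$ on it. Then a $(d,O(b\,d^{O(1)}))$-embedding with error at most $\eta/\tau+\epsilon$ can be found in time
$$ \exp\!\big(b\,K^2(d/\epsilon)^{O(t)}\log m\big). $$
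\label{thm:mixing}
\end{thm}

\begin{proof}
Let $x^*_w\in X$ be the vector that the hidden embedding assigns to vertex $w$. A {\it state} is a collection of rational distributions $\mu_w$ on $X$ with full support, one for each vertex. It defines an embedding $w\mapsto\bar x_{\mu_w}$. Call the state {\it good} if this embedding has error at most $\eta/\tau+\epsilon$. We will search a tree of states, and analyze it with the potential
$$ \Phi=\sum_w\pi(w)\ln\mu_w(x_w^*)\ \leq\ 0 . $$

\medskip\noindent{\it An operator for each state.}
Give the functions from vertices to $\R^p$ the inner product $\langle f,g\rangle=\sum_w\pi(w)\,f(w)\cdot g(w)$, with norm $\|\cdot\|_\pi$.

Let $e$ be an edge with left endpoint $u$, right endpoint $v$ and sign $s$. If the state's embedding violates $e$, let $B_e$ be the matrix of Lemma~\ref{lem:test} for $\mu_u,\mu_v,s$. Otherwise let $B_e=0$. Put $B_{e,u}=B_e$ and $B_{e,v}=B_e^\top$, and define
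$$ (\B f)(w)=\frac1{\deg w}\sum_{e=\{w,w'\}}B_{e,w}\,f(w'). $$
This operator is self-adjoint, and $\langle f,\B f\rangle$ is the average of $f(u)^\top B_e f(v)$ over the edges. Since every $\|B_e\|\leq1$,
\begin{equation}
\|(\B^tf)(w)\|\ \leq\ \sum_{w'}P^t(w,w')\,\|f(w')\| .
\label{eq:dominate}
\end{equation}

\medskip\noindent{\it The children of a state.}
Set
$$ \beta=\frac1d\Big(\frac{\tau\epsilon}{4}\Big)^t,\qquad \theta=\frac{\beta}{8K^2}. $$
Choose a vertex $w_0$, a coordinate $i\leq p$ and a sign. Let $h$ equal $\pm e_i/\pi(w_0)$ at $w_0$ and zero elsewhere, and let $g=\B^th$. By (\ref{eq:dominate}) and the mixing condition, $\|g(w)\|\leq K$ for every $w$. The child corresponding to this choice is
\begin{equation}
\mu'_w(x)=\mu_w(x)\,\Big(1+\theta\,g(w)\cdot\big(\psi_{\mu_w}(x)-M_{\mu_w}\big)\Big).
\label{eq:update}
\end{equation}
The term added to $1$ has mean zero under $\mu_w$, and its absolute value is at most $2\theta K\leq1/4$. So the child is a state. There are at most $4pm$ children, and they are computed without reference to $x^*$.

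\medskip\noindent{\it Progress.}
Suppose a state is not good, so that its embedding has error $\rho>\eta/\tau+\epsilon$. Let
$$ F(w)=\psi_{\mu_w}(x^*_w),\qquad M(w)=M_{\mu_w},\qquad f=F-M . $$
By Lemma~\ref{lem:test}(a), each edge satisfied by $x^*$ contributes a nonnegative term to the average $\langle F,\B F\rangle$. Every other edge contributes at least $-1$. Thus $\langle F,\B F\rangle\geq-\eta$. By Lemma~\ref{lem:test}(b), $\langle M,\B M\rangle\leq-\tau\rho$. It follows that
$$ \tau\epsilon\ \leq\ \langle F,\B F\rangle-\langle M,\B M\rangle\ =\ \langle\B f,\,F+M\rangle\ \leq\ 2\|\B f\|_\pi . $$
Expand $f$ in an eigenbasis of $\B$ and apply Jensen's inequality. Since $0<\|f\|_\pi\leq2$,
$$ \|\B^tf\|_\pi\ \geq\ \frac{\|\B f\|_\pi^t}{\|f\|_\pi^{t-1}}\ \geq\ 2\Big(\frac{\tau\epsilon}4\Big)^t . $$
As $\sqrt p\leq2d$, some coordinate of $\B^tf$ at some vertex has absolute value at least $\beta$. Consider the child given by this vertex, this coordinate and its sign. Its function $g$ satisfies
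$$ \langle g,f\rangle=\langle h,\B^tf\rangle\geq\beta . $$
Using $\ln(1+z)\geq z-z^2$ for $|z|\leq1/2$, the potential of this child exceeds that of its parent by
$$ \sum_w\pi(w)\ln\big(1+\theta\,g(w)\cdot f(w)\big)\ \geq\ \theta\beta-4\theta^2K^2\ =\ \frac{\beta^2}{16K^2}. $$

\medskip\noindent{\it The search.}
At the root, let every $\mu_w$ be uniform, so that $\Phi=-\ln|X|$. The potential is never positive. Following the children just described must therefore reach a good state within depth
$$ N=\big\lceil16K^2\beta^{-2}\ln|X|\big\rceil\ \leq\ b\,K^2(d/\epsilon)^{O(t)}. $$
The algorithm visits every state of depth at most $N$, and returns the embedding with the least error. There are $\exp(O(N\log(dm)))$ such states. Appendix~\ref{app:arith} shows that each can be processed in exact rational arithmetic within a time bound of the same form.
\end{proof}

\section{Arbitrary observations}
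\label{sec:general}

\subsection{Finding a well-mixing piece}

For a set $S$ of vertices in a multigraph $H$, let $e(S)$ be the number of edges inside $S$, and let $\vol(S)$ be the sum of the $H$-degrees of its members.

The following lemma is a variant of the decomposition in~\cite{ABS15}. We locally maximize a density, in the spirit of the maximal subgraphs of~\cite{T24}. Local maximality gives a Nash inequality, which controls the random walk in the usual way~\cite{DS96}.

\begin{lemma}
Let $H$ be a loopless multigraph with between $1$ and $m$ edges. Let $k\geq1$ and $1/\kappa\geq2$ be integers. In time polynomial in $m$, $k$ and $1/\kappa$, one can find a nonempty set $S$ such that
\begin{enumerate}
\item[(a)] $e(S)\geq\vol(S)/(2m^\kappa)$;
\item[(b)] the induced graph $H[S]$ has no isolated vertices and is $(2k,K)$-mixing for every integer $K\geq2^{6/\kappa}\,(2m)^{(1-\kappa/2)^k}$.
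\end{enumerate}
\label{lem:piece}
\end{lemma}

\begin{proof}
Discard isolated vertices. For nonempty $S$ define
$$ \Psi(S)=\frac{e(S)^{1-\kappa}}{\vol(S)} . $$
Start with the whole vertex set, which has $\Psi\geq1/(2m^\kappa)$. We will repeatedly test a polynomial number of subsets of the current set $S$, and pass to any one that has strictly larger $\Psi$. This can happen at most $2m$ times. Throughout, $e(S)/\vol(S)\geq\Psi(S)$, which gives (a).

First test the sets $S\setminus\{u\}$. If none is an improvement, then for every $u\in S$,
$$ 1-\frac{\deg_{H[S]}u}{e(S)}\ \leq\ \Big(1-\frac{\deg_{H[S]}u}{e(S)}\Big)^{1-\kappa}\ \leq\ 1-\frac{\deg_Hu}{\vol(S)} . $$
In particular, $H[S]$ has no isolated vertices. Let $P$ and $\pi$ refer to its random walk. Summing the inequalities over any $U\subseteq S$ gives
\begin{equation}
\vol(U)/\vol(S)\ \leq\ 2\pi(U).
\label{eq:vol}
\end{equation}

Next, for $u\in S$ and $0\leq j\leq k$, let $h^u_j(v)=P^j(u,v)/\pi(v)$. By reversibility, $h^u_{j+1}=Ph^u_j$. For each $u$ and each $j<k$, form $f=(h^u_j+h^u_{j+1})/2$ and test all its nonempty level sets $U_r=\{v\in S:f(v)>r\}$. If none is an improvement, stop. At this point every such level set satisfies
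$$ \Big(\frac{e(U_r)}{e(S)}\Big)^{1-\kappa}\leq\ \frac{\vol(U_r)}{\vol(S)}\ \leq\ \min\{1,\,2\pi(U_r)\}, $$
by (\ref{eq:vol}). Since $1/(1-\kappa)\geq1+\kappa$,
\begin{equation}
e(U_r)/e(S)\ \leq\ (2\pi(U_r))^{1+\kappa}.
\label{eq:level}
\end{equation}

To prove (b), fix $u$, drop it from the notation, and let $a_j=\E_\pi h_j^2$. This sequence is nonincreasing, and $a_0=1/\pi(u)\leq2m$. For $j<k$, the function $f=(h_j+h_{j+1})/2$ is nonnegative, with $\E_\pi f=1$ and $\E_\pi f^2\leq a_j$.

Let $(v,v')$ be a uniform edge of $H[S]$ with a uniform orientation, so that each endpoint has law $\pi$. By (\ref{eq:level}) and Markov's inequality $\pi(U_r)\leq1/r$,
\begin{align*}
\E\min\{f(v),f(v')\}^2&=\int_0^\infty2r\,\frac{e(U_r)}{e(S)}\,dr
\ \leq\ 2^{2+\kappa}\int_0^\infty r^{1-\kappa}\,\pi(U_r)\,dr\\
&=\frac{2^{2+\kappa}}{2-\kappa}\,\E_\pi f^{2-\kappa}\ \leq\ 8\,a_j^{1-\kappa}.
\end{align*}
The last step uses H\"older's inequality, $\E_\pi f^{2-\kappa}\leq(\E_\pi f)^\kappa(\E_\pi f^2)^{1-\kappa}$. Also $\E\max\{f(v),f(v')\}^2\leq2a_j$. By Cauchy--Schwarz,
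$$ \E f(v)f(v')\ \leq\ 4\,a_j^{1-\kappa/2}. $$
For a lower bound, expand the product into four nonnegative terms and keep the two cross terms:
$$ \E f(v)f(v')\ \geq\ \tfrac12\,\E\,h_{j+1}(v)\,h_j(v')\ =\ \tfrac12\,a_{j+1}. $$
Thus $\log a_{j+1}\leq3+(1-\kappa/2)\log a_j$. Iterating,
$$ \log a_k\ \leq\ 6/\kappa+(1-\kappa/2)^k\log(2m)\ \leq\ \log K . $$
This holds for every starting vertex. By reversibility and Cauchy--Schwarz, all $u,w\in S$ then satisfy $P^{2k}(u,w)/\pi(w)=\E_\pi[h^u_k\,h^w_k]\leq K$.
\end{proof}

\subsection{Merging the pieces}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
$$ \kappa=\gamma/2,\qquad k=\lceil(2/\kappa)\ln(2/\alpha)\rceil,\qquad K=\lceil2^{6/\kappa}(2m)^{\alpha/2}\rceil . $$
Since $(1-\kappa/2)^k\leq\alpha/2$, Lemma~\ref{lem:piece} produces $(2k,K)$-mixing graphs.

\medskip\noindent{\it Covering the edges.}
We cover the observation graph in rounds. In each round, begin with a working graph that consists of all edges not yet covered. Apply Lemma~\ref{lem:piece} to it. Call the resulting induced subgraph a {\it piece}, and mark its edges as covered. Then delete its vertex set $S$ from the working graph, and repeat until the working graph has no edges.

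The pieces of one round have disjoint vertex sets. Each step removes at most $\vol(S)$ edges from the current working graph, and covers at least $\vol(S)/(2m^\kappa)$ of them. So a round covers at least a $1/(2m^\kappa)$ fraction of the edges that it started with. After
$$ R=\lceil2m^\kappa\ln(4/\epsilon)\rceil $$
rounds, at most $\epsilon m/4$ edges remain uncovered. Observe that an edge is covered in the first round in which its endpoints lie in a common piece.

\medskip\noindent{\it Embedding the pieces.}
Apply Theorem~\ref{thm:mixing} to every piece, with $t=2k$ and accuracy $\epsilon/4$. The pieces are edge-disjoint, so an optimal $(d,b)$-embedding of the whole list violates at most $\eta m$ edges over all of them. The embeddings that we find therefore violate at most $(\eta/\tau+\epsilon/4)m$ edges of their own pieces in total.

\medskip\noindent{\it Sharing coordinates.}
In each round, color the pieces with $J=\lceil4R/\epsilon\rceil$ colors. Say that an edge {\it collides} in the round if its endpoints lie in different pieces of the same color. We color the pieces one at a time, always choosing the color that creates the fewest new collisions. Then at most $m/J$ edges collide in each round, and at most $\epsilon m/4$ collide overall.

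The final embedding has one block of $d$ coordinates for each round $r\leq R$ and color $j\leq J$. Suppose vertex $w$ lies in a piece of round $r$ with color $j$, and receives the vector $y$ there. Then block $(r,j)$ of its final vector is $\Lambda^{R-r}y$. All its other blocks are zero. Here $\Lambda=C+2$, where $C$ is the largest absolute dot product between any two vectors used in the pieces.

The final dot product on an edge has the form
$$ \sum_{r=1}^R\Lambda^{2(R-r)}c_r,\qquad c_r\in\Z,\quad |c_r|\leq C, $$
so its sign is that of the first nonzero $c_r$. Suppose the edge is covered in round $r$, is satisfied in its piece, and never collides. Then $c_1=\cdots=c_{r-1}=0$, and $c_r$ has the correct sign. The final error is therefore at most $\eta/\tau+3\epsilon/4$.

The dimension is
$$ dRJ=O\big(d\,m^\gamma\ln^2(4/\epsilon)/\epsilon\big)=O(d\,m^\gamma/\epsilon^2), $$
and the precision is $O(R\,b\,d^{O(1)})$. There are at most $m$ pieces. Since $K^2\leq2^{O(1/\gamma)}m^\alpha$ and $t=O(\gamma^{-1}\log(1/\alpha))$, Theorem~\ref{thm:mixing} gives the stated running time.
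\end{proof}

When $\eta=0$, the remaining errors can be removed by letting several embeddings vote.
\begin{cor}
Suppose some $(d,b)$-embedding satisfies all $m$ observations. Then $O(\log m)$ calls to Theorem~\ref{thm:main}, each with $\epsilon=1/8$ and at most $2m$ observations, produce embeddings whose weighted majority vote is correct on every observation.
\end{cor}

\begin{proof}
Given positive weights $w_1,\ldots,w_m$ with sum $1$, repeat observation $i$ exactly $\lceil mw_i\rceil$ times. The new list has length at most $2m$, and error $1/8$ on it implies weighted error at most $1/4$. With this weak learner, $r$ rounds of AdaBoost~\cite{FS97} give a vote that is wrong on at most a $(\sqrt3/2)^r$ fraction of the observations. This is below $1/m$ for some $r=O(\log m)$.
\end{proof}

\section{Link prediction}
\label{sec:learning}

An embedding {\it predicts} an edge from $u$ to $v$ if $\phi_L(u)\cdot\phi_R(v)>0$, and a non-edge otherwise.

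\begin{thm}
Let $\D$ be any distribution over observations on $n\geq2$ entities, and let $\eta$ be the least error of a $(d,b)$-embedding on $\D$. Let $\alpha,\gamma,\epsilon\in(0,1/2]$. Run the algorithm of Theorem~\ref{thm:main} on
$$ m=\Big\lceil\big(C_0\,d\,n\log n/\epsilon^4\big)^{1/(1-\gamma)}\Big\rceil $$
independent samples from $\D$, where $C_0$ is a large absolute constant. With probability at least $0.9$, the resulting embedding mispredicts at most an $O(d^2\eta)+2\epsilon$ fraction of $\D$.
\label{thm:learn}
\end{thm}

\begin{proof}
The output has integer coordinates, so its predictions are the signs of $\phi_L(u)\cdot\phi_R(v)-1/2$. This matrix has rank at most $d'+1$, where $d'=O(d\,m^\gamma/\epsilon^2)$ does not depend on the sample. By Theorem~\ref{thm:count}, there are at most $2^{O(d'n\log n)}$ possible prediction rules.

The choice of $m$ makes $\epsilon^2m$ at least a large constant times $d'n\log n$. By Hoeffding's inequality and a union bound, with probability at least $0.95$ every such rule has sample and true misprediction rates within $\epsilon$ of each other.

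By Markov's inequality, with probability at least $0.95$ the best $(d,b)$-embedding for $\D$ has error at most $20\eta$ on the sample. A satisfied observation is always predicted correctly, so Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{cor}
Relations that have a $(d,b)$-embedding can be learned to error $\epsilon$, under any distribution on pairs, with the following resources. Here $c>0$ is any constant.
\begin{enumerate}
\item[(a)] If $d,b,1/\epsilon\leq n^{o(1)}$: with $n^{1+o(1)}$ samples and time $\exp(n^{o(1)})$. The output has dimension and precision $n^{o(1)}$.
\item[(b)] If $d,\epsilon$ are constant and $b\leq(\log n)^{O(1)}$: with $O(n^{1+c})$ samples and time $\exp((\log n)^{O(1)})$. The output has dimension $O(n^c)$.
\item[(c)] If $d,\epsilon$ are constant and $b\leq n^{o(1)}$: with $O(n\log n)$ samples and time $\exp(O(n^c))$. The output has constant dimension.
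\end{enumerate}
\label{cor:regimes}
\end{cor}

\begin{proof}
We may assume that $c\leq1$ and that $n$ is large. Apply Theorem~\ref{thm:learn} with $\eta=0$ and accuracy $\epsilon/2$.

For (a), let $\zeta=\log(2d/\epsilon)/\log n$, which tends to zero, and take $\alpha=\gamma=\sqrt\zeta$. Then $m=n^{1+o(1)}$, and
$$ (2d/\epsilon)^{O(\gamma^{-1}\log(1/\alpha))}=n^{O(\sqrt\zeta\log(1/\zeta))}=n^{o(1)}. $$

For (b), take $\gamma=c/4$ and $\alpha=1/\log n$. Then $m^\alpha=O(1)$ and $(2d/\epsilon)^{O(\gamma^{-1}\log(1/\alpha))}=(\log n)^{O(1)}$.

For (c), take $\alpha=c/4$ and $\gamma=C_1/\log n$. Then $m=O(n\log n)$ and $m^\gamma=O(1)$. If the constant $C_1$ is large enough in terms of $c,d,\epsilon$, then $(2d/\epsilon)^{O(\gamma^{-1}\log(1/\alpha))}\leq n^{c/4}$.
\end{proof}

These sample sizes are close to the best possible. For $d\leq n$, give $d$ entities the right vectors $e_1,\ldots,e_d$, and let the left vectors range over $\{-1,1\}^d$. This shatters $dn$ pairs. So any learner needs $\Omega(dn)$ samples for small constant error, even with unlimited time.

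Two gaps remain. The first is the running time.
\begin{open}
In constant dimension and with $O(\log n)$ bits of precision, can relations be learned from $n^{1+c}$ pairs in polynomial time, for every $c>0$?
\end{open}
The second is the dependence on precision. It affects our running time through the initial potential $-\ln|X|$, and does not affect the sample size. Embeddings of minimum dimension can require exponentially many bits~\cite{KM12}, and our time bound says nothing useful in that case.
\begin{open}
Does Corollary~\ref{cor:regimes}(a) remain true for relations of constant dimension, with no assumption on precision?
\end{open}

\appendix

\section{Arithmetic in Theorem~\ref{thm:mixing}}
\label{app:arith}

We may take $1/\epsilon$ to be an integer. Every test in Lemma~\ref{lem:rescale} compares rational numbers, and the normalizers in Lemma~\ref{lem:test} are found by comparing squared norms with powers of four. Eigenvectors and the potentials $\Gamma$ and $\Phi$ are used only in the analysis.

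The bound on the entries of $T_\mu$ does not depend on how many bits describe $\mu$. Hence the values of $\psi_\mu$, and the entries of each $B_e$, have common denominators of $O(b\,d^{O(1)})$ bits. It follows that in any one update (\ref{eq:update}) at a vertex $w$, the numbers $\theta$, $g(w)$ and $\psi_{\mu_w}(x)$ have a common denominator of $\ell$ bits. Here $\ell$ is polynomial in $m$, $t$, $d$, $b$, $\log K$ and $\log(1/\epsilon)$, and is independent of the depth.

If the probabilities $\mu_w(x)$ have a common denominator of $r$ bits, then the probabilities $\mu'_w(x)$ have one of $2r+O(\ell)$ bits. At depth at most $N$, they therefore need $O(2^N\ell)$ bits.

Processing a state takes time polynomial in $2^N\ell$, in $m$, in $|X|$, and in the number $(8d+1)^d$ of directions searched in Lemma~\ref{lem:rescale}. By the definition of $N$, each of these quantities is at most $\exp(O(N\log(dm)))$.

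\end{document}
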